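# Worst-Case Noise Gain of Block ℓ₁ CSI Recovery With One and Several Receive Antennas: An Unbounded Gap and a Sharp Exponent 4/3

Claude

*Autonomous unpublished manuscript*

**Abstract**—In compressive downlink channel estimation, the effective sensing matrix is the Kronecker product of the pilot matrix with the identity of order $N$, the number of receive antennas. Its block restricted isometry constants and its null space property are known not to depend on $N$. This paper shows that the worst-case noise gain $C_N$ of block $\ell_1$-minimization behaves differently. For each fixed sparsity level, we construct pilots of fixed size, with restricted isometry constants bounded away from one, for which $C_1$ stays bounded and $C_2$ tends to infinity. We determine $C_N$ for these pilots for every $N$, up to factors depending only on the sparsity. A second stage that lowers the weights of the strongest estimated rows does not close the gap. We then prove a guarantee for all pilots and all fixed weights. If $\Gamma_1$ is the reciprocal of the smallest singular value of the pilot on the single-antenna error cone, and $L$ is its operator norm on the channel support, then $C_N\le 8L^{1/3}\Gamma_1^{4/3}$ for every $N$. A second construction, with growing sparsity, shows that the exponent $4/3$ is optimal already for two antennas.

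**Index Terms**—Block sparse, channel estimation, compressive sensing, massive MIMO, noise robustness, null space property.

## I. INTRODUCTION

### A. Background

In the protocol of Rao and Lau [2] for frequency division duplexing massive MIMO, each user returns its received pilot samples, and the base station recovers the channel state information (CSI) using angular sparsity. Tseng, Wu and Lee [1] proposed a two-stage weighted block $\ell_1$ algorithm for this task and bounded its error by extending the analysis of [3]. Their pilot design rests on [1, Theorem 4.2]: the matrix $A\otimes I_N$ has the block restricted isometry property (RIP) with the same constant as the pilot $A$. A pilot can therefore be certified without knowing how many antennas the users have.

Other guarantees share this feature. The sharp condition $\delta_{2s}<1/\sqrt2$ of Cai and Zhang [4] has block and weighted block versions whose error constants do not involve the block size [5]. For noiseless data, no RIP is needed. Van den Berg and Friedlander [6] showed that uniform joint recovery implies uniform single-vector recovery. The converse was proved by Foucart and Gribonval [7] for two real vectors, together with its stable version, and by Lai and Liu [8] for any number of vectors. With random channels or random noise, additional measurement vectors are known to help under suitable conditions [9], [10].

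These results suggest that the reduction in [1] might extend from the RIP to the reconstruction error itself. The null space equivalences do not decide this, because they concern only the kernel of the pilot. The restricted eigenvalue analysis of [10] imposes its hypothesis directly on the multi-vector problem. We are not aware of an earlier comparison of the worst-case noise gains for different $N$.

### B. Paper Contribution

We determine how far the reduction to one antenna can be taken when the noise is bounded in Frobenius norm.

1. For every sparsity $s$, integer $d\ge1$ and $\gamma\in(0,1/2]$, we construct a pilot whose noise gain is, up to factors depending only on $s$,
$$1+\sqrt{\min\{N-1,\,d,\,1/\gamma\}/\gamma}.$$
Its size does not depend on $\gamma$, and any $2s$ of its columns are well conditioned. Hence the single-antenna noise gain gives no bound on the two-antenna gain.

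2. The gap persists for two-stage weighting as specified in Section II-B, whatever weights are put on the estimated support. For $s=1$, the first-stage failure also occurs under Gaussian noise.

3. For any pilot, support and fixed weights, the single-antenna cone gain $\Gamma_1$ does control every $N$, through the bound $C_N\le 8L^{1/3}\Gamma_1^{4/3}$.

4. The exponent $4/3$ cannot be lowered in any bound whose constant is independent of the sparsity. This holds for $N=2$, unit weights, and pilots of length $O(s\log(M/s))$, where $M$ is the number of transmit antennas.

Section II fixes the model. Section III gives the first construction, Section IV states the results, and Section V concludes. Proofs are in the Appendix.

## II. SYSTEM MODEL AND BASIC ASSUMPTIONS

### A. Channel Model

We use the angular-domain model of [1, (3.1)] for one user:
$$Y=AH+E,\qquad \|E\|_F\le\varepsilon. \tag{2.1}$$
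Here $A\in\mathbb C^{T\times M}$ is the pilot, $\varepsilon>0$, and the channel $H\in\mathbb C^{M\times N}$ has at most $s$ nonzero rows. Vectorizing (2.1) gives the block model with sensing matrix $A\otimes I_N$.

The $j$-th row of a matrix $D$ is $D_j$, and $D_S$ is obtained by setting the rows outside $S$ to zero. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix. For weights $w_j\ge0$, put $\|D\|_{1,w}=\sum_jw_j\|D_j\|$. We drop $w$ from the notation when all weights equal one.

### B. Estimators and Performance Measures

We study the program
$$(\mathrm P_w)\qquad \min_Z\|Z\|_{1,w}\quad\text{subject to}\quad\|Y-AZ\|_F\le\varepsilon,$$
and write $(\mathrm P)$ for its unweighted version.

A *two-stage estimator* first solves $(\mathrm P)$ and lets $\hat S$ index $s$ rows of largest norm in the solution. It then solves $(\mathrm P_w)$ for some $w\in[0,1]^M$ equal to one outside $\hat S$. The three-level rule of [1, Theorem 4.4] has this form, whichever subset of $\hat S$ the users' vote declares common. It is therefore enough to consider one user.

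*Definition 2.1:* Let $S$ be a nonempty index set.

- The *noise gain* $C_N(S,w)$ is the supremum of $\|\hat H-H\|_F/\varepsilon$ over all instances of (2.1) with $H$ supported in $S$ and all minimizers $\hat H$ of $(\mathrm P_w)$.
- With $F_{S,w}(D)=\|D_S\|_{1,w}-\|D_{S^c}\|_{1,w}$, the *cone gain* is
$$\Gamma_N(S,w)=\sup\left\{\frac{\|D\|_F}{\|AD\|_F}:\ 0\ne D\in\mathbb C^{M\times N},\ F_{S,w}(D)\ge0\right\}.$$

Without arguments, $C_N$ and $\Gamma_N$ denote the maxima over $|S|=s$ for unit weights.

The error $D=\hat H-H$ satisfies $F_{S,w}(D)\ge0$ and $\|AD\|_F\le2\varepsilon$. This gives the standard bound (cf. [11])
$$C_N(S,w)\le2\Gamma_N(S,w). \tag{2.2}$$
The proofs in [1] use only these two properties of the error, so they are in effect estimates of $\Gamma_N$. The cone gain is finite exactly when the null space property holds on $S$. Padding with zero columns shows that both gains are nondecreasing in $N$.

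## III. PROPOSED PILOT CONSTRUCTION

### A. Pilots With a Small Recovery Margin

We need incoherent unit vectors whose convex hull, formed with real nonnegative coefficients, contains a ball.

*Lemma 3.1:* For each $s\ge1$ there are an integer $q\ge2$ and a number $r\in(0,1]$ with the following property. For every $d\ge1$ there is a matrix $B\in\mathbb C^{qd\times m}$ with unit columns $b_j$ such that
$$|b_j^*b_k|\le\frac1{4s}\quad(j\ne k),\qquad \operatorname{conv}\{b_1,\dots,b_m\}\supseteq\{b:\|b\|\le r\}. \tag{3.1}$$

*Proof:* See Appendix A. ∎

For $\gamma\in(0,1/2]$, define
$$A=\begin{bmatrix}I_s&\dfrac{1-\gamma}{s}\mathbf 1_s\mathbf 1_m^{\mathsf T}\\[2mm]0&B\end{bmatrix}, \tag{3.2}$$
where $\mathbf 1_k$ is the all-ones column of length $k$. We call $S_0=\{1,\dots,s\}$ the *head* and the other $m$ indexes the *tail*.

### B. Discussions

The following comments motivate (3.2) and are not used in the proofs.

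1. Suppose the head rows of the channel are equal. The decoder can move mass $t$ from the head to the tail without changing the measurements, at a cost of about $\gamma t$.

2. With two antennas, part of the noise is orthogonal to the receive direction of the channel. Tail rows of total mass $t$ can absorb this part by tilting slightly, at a cost of order $\varepsilon^2/t$. The two costs balance at $t$ of order $\varepsilon/\sqrt\gamma$. The geometric median has a similar square-root sensitivity near its breakdown point [12].

3. A single complex entry can also tilt, by changing its phase. The ball condition in (3.1) removes the incentive, since nonnegative combinations of the $b_j$ already reach every direction. This condition is a one-sided form of the quotient property [13].

## IV. PERFORMANCE LIMITS AND GUARANTEES

### A. Dependence of the Noise Gain on the Number of Antennas

Put
$$\Psi_N=1+\sqrt{\min\{N-1,\,d,\,1/\gamma\}/\gamma}.$$

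*Theorem 4.1:* Let $A$ be the pilot (3.2).

(1) The singular values of any $2s$ columns of $A$ lie in $[1/3,3]$.

(2) There are $c_s,c_s'>0$, depending only on $s$, such that for all $d\ge1$, $\gamma\in(0,1/2]$ and $N\ge1$,
$$c_s\Psi_N\le C_N\le c_s'\Psi_N. \tag{4.1}$$

*Proof:* See Appendix B. ∎

*Remarks:*

1. Fix $s$, take $d=1$, and let $\gamma\to0$. Then $C_1$ is bounded, while $C_2$ has order $\gamma^{-1/2}$. Decoding the two antennas separately, each with tolerance $\varepsilon$, has gain at most $\sqrt2\,C_1$. Joint decoding can thus be worse by an arbitrarily large factor.

2. For $d\ge1/\gamma$ and $N\ge2$, the gain grows like $\sqrt N$ until $N$ reaches order $1/\gamma$. So no fixed number of antennas predicts the gain for all $N$ within a constant factor.

3. By part (1), a fixed rescaling of $A$ has $\delta_{2s}$ bounded away from one. A family with $\delta_{2s}\le\delta<1/\sqrt2$ cannot have unbounded gain (see [5, Theorem 2.3]). Theorem 4.1 therefore limits extensions of the guarantees in [1] and does not contradict them.

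### B. Effect of the Second Stage

*Theorem 4.2:* There are $c_s,c_s',\gamma_s>0$, depending only on $s$, such that the following hold for the pilot (3.2).

(1) If $N=1$, every two-stage estimator has error at most $c_s'\varepsilon$ on every instance of (2.1).

(2) If $N\ge2$ and $\gamma\le\gamma_s$, there is an instance on which $\hat S$ is disjoint from the true support and every two-stage estimator has error at least $c_s\Psi_N\varepsilon$.

*Proof:* See Appendix C. ∎

In the notation of [1], the fraction of correctly identified indexes in part (2) is $\alpha=0$, although $\|H\|_F/\varepsilon\to\infty$ as $\gamma\to0$. For a single path, the noise need not be adversarial.

*Corollary 4.3:* Let $s=1$. Fix $d$, $N\ge2$, $\varepsilon$, and a nonzero channel supported on the first row. Let $E$ have i.i.d. circular complex Gaussian entries of fixed positive variance. Conditionally on $\|E\|_F\le\varepsilon$, the probability that every minimizer of $(\mathrm P)$ has zero first row tends to one as $\gamma\to0$.

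*Proof:* See Appendix C. ∎

### C. A Sharp Guarantee From the Single-Antenna Cone Gain

Unlike $C_1$, the cone gain $\Gamma_1$ controls every number of antennas.

*Theorem 4.4:* Let $A$ be any pilot, $w$ any nonnegative weights, and $S$ a nonempty set with $\Gamma_1(S,w)<\infty$. Let $L$ be the operator norm of the submatrix formed by the columns in $S$. Then, for every $N$,
$$\Gamma_N(S,w)\le4L^{1/3}\,\Gamma_1(S,w)^{4/3}. \tag{4.2}$$
Consequently, $C_N(S,w)\le8L^{1/3}\Gamma_1(S,w)^{4/3}$.

*Proof:* See Appendix D. ∎

The proof starts by writing a Euclidean norm as an average of scalar moduli, a device also used for the null space equivalence in [8]. A direct estimate of the resulting average gives only $\Gamma_N\le3L\Gamma_1^2$. The exponent $4/3$ comes from a small-ball estimate for complex Gaussian vectors. The next theorem shows that it is attained by the actual output of $(\mathrm P)$.

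*Theorem 4.5:* There are absolute constants $\eta_0,c>0$ with the following property. For every $\eta\in(0,\eta_0]$, every sufficiently large even $s$ (depending on $\eta$), and every $M\ge43s$, there is a pilot with $T\le cs\log(M/s)$ such that:

(1) the singular values of any $2s$ columns lie in $[1/18,2]$;

(2) $\Gamma_1\le c\eta^{-3}$;

(3) $C_N\ge\eta^{-4}/3$ for every $N\ge2$.

*Proof:* See Appendix E. ∎

These pilots have $L\le2$ for every support of size $s$. By Theorems 4.4 and 4.5, $\Gamma_1$ has exact order $\eta^{-3}$, while $C_N$ and $\Gamma_N$ have exact order $\eta^{-4}$ for all $N\ge2$.

## V. CONCLUSIONS

The restricted isometry and null space properties of a pilot can be checked with one receive antenna, but its worst-case noise gain cannot. For the pilots (3.2), a second antenna increases this gain by an unbounded factor, with or without the second weighted stage. The single-antenna cone gain does give a guarantee for all antenna numbers, with optimal dimension-free exponent $4/3$. Both lower bounds use specially constructed pilots, and we make no claim that typical random pilots behave this way. We leave open whether $\Gamma_N\le c\,\Gamma_2$ holds with an absolute constant $c$.

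## APPENDIX

### A. Proof of Lemma 3.1

Let $\mu=1/(4s)$, choose a prime $p\ge(4s+1)^2$, and put $q=p-1$. Consider the $p^2$ quadratic chirps (cf. [14]) with the zeroth coordinate deleted:
$$\omega_{a,b}=q^{-1/2}\big(e^{2\pi i(ax^2+bx)/p}\big)_{x=1}^{p-1},\qquad a,b\in\mathbb F_p.$$
By the evaluation of quadratic Gauss sums, distinct chirps have inner product of modulus at most $(\sqrt p+1)/q\le\mu$.

Averaging over $(a,b)$ gives
$$\mathbb E\,\omega=0,\qquad \mathbb E\,\omega\omega^*=I/q,\qquad \mathbb E\,\omega\omega^{\mathsf T}=0.$$
The last identity holds because $x+y=x^2+y^2=0$ forces $x=0$ in $\mathbb F_p$. For a unit vector $v$, the variable $\xi=\operatorname{Re}(v^*\omega)\in[-1,1]$ therefore has mean zero and variance $1/(2q)$. From $\mathbb E[(\xi+1)(\max\xi-\xi)]\ge0$ we obtain
$$\max_\omega\operatorname{Re}(v^*\omega)\ge\frac1{2q}. \tag{A.1}$$

Next take a maximal family of unit vectors $u_i\in\mathbb C^d$ whose pairwise inner products have modulus at most $\mu$. It is finite by compactness. By maximality, $\max_i|u_i^*u|\ge\mu\|u\|$ for every $u$. Let the columns of $B$ be all the products $u_i\otimes\omega_{a,b}$. The first condition in (3.1) follows.

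A unit vector $y\in\mathbb C^d\otimes\mathbb C^q$, viewed as a $d\times q$ matrix, has a column of norm at least $q^{-1/2}$. Hence $\|(u_i^*\otimes I)y\|\ge\mu q^{-1/2}$ for some $i$. By (A.1),
$$\max_j\operatorname{Re}(y^*b_j)\ge r:=\frac{\mu}{2q^{3/2}}.$$
This lower bound on the support function is the second condition in (3.1). ∎

### B. Proof of Theorem 4.1

Split a matrix $D=(X;Z)$ into its head and tail rows, and put $\kappa=\|AD\|_F$ and $\sigma=\sum_jZ_j$. By (3.2),
$$\kappa^2=\Big\|X+\frac{1-\gamma}s\mathbf 1_s\sigma\Big\|_F^2+\|BZ\|_F^2. \tag{B.1}$$

*Part (1).* Let $D=(x;z)$ be a $2s$-sparse vector. Gershgorin's theorem gives $\frac12\|z\|^2\le\|Bz\|^2\le\frac32\|z\|^2$. Also $\|\mathbf 1_s\sigma/s\|\le\sqrt2\|z\|$. Thus
$$\kappa^2\le(\|x\|+\sqrt2\|z\|)^2+\tfrac32\|z\|^2\le\tfrac92\|D\|^2.$$
Conversely, $\|z\|\le\sqrt2\kappa$, and
$$\|x\|\le\Big\|x+\frac{1-\gamma}s\mathbf 1_s\sigma\Big\|+2\|Bz\|\le\sqrt5\,\kappa.$$
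So $\|D\|^2\le7\kappa^2$, which proves part (1).

Part (2) uses three lemmas.

*Lemma B.1:* Every $D=(X;Z)$ satisfies
$$\|D\|_F\le\kappa+2\|Z\|_1, \tag{B.2}$$
$$F_{S_0}(D)\le\sqrt s\,\kappa-\gamma\|Z\|_1, \tag{B.3}$$
$$F_S(D)\le3s\kappa-\frac{\|Z\|_1}{2s}\qquad(|S|=s,\ S\ne S_0). \tag{B.4}$$

*Proof:* The first two bounds follow from (B.1) and $\|\sigma\|\le\|Z\|_1$.

For (B.4), let $k=|S\setminus S_0|$, so that $1\le k\le s$. The norm of each head row is within $\kappa$ of $(1-\gamma)\|\sigma\|/s$. The head therefore contributes to $F_S(D)$ at most
$$(1-2k/s)(1-\gamma)\|\sigma\|+s\kappa\le(1-k/s)\|Z\|_1+s\kappa.$$
Expanding $b_j^*BZ$ and using (3.1) gives $\|Z_j\|\le\kappa+\|Z\|_1/(4s)$. So the tail contributes at most $2k\kappa+(k/(2s)-1)\|Z\|_1$. Adding the two contributions proves (B.4). ∎

We next record the optimality conditions. Let $w\in[0,1]^M$, and let $\hat H=(\hat X;\hat Z)$ minimize $(\mathrm P_w)$. Since $A$ has full row rank, Slater's condition holds. Thus there is $\lambda\ge0$ such that, with
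$$\Lambda=(\Lambda_0;\Lambda_1)=\lambda(Y-A\hat H),$$
the rows $\theta_j$ of $A^*\Lambda$ satisfy
$$\|\theta_j\|\le w_j,\qquad \theta_j=w_j\hat H_j/\|\hat H_j\|\quad\text{if }\hat H_j\ne0. \tag{B.5}$$
On the head, the $\theta_j$ are the rows of $\Lambda_0$. On the tail,
$$\theta_j=\bar\theta+b_j^*\Lambda_1,\qquad \bar\theta=\frac{1-\gamma}s\mathbf 1_s^{\mathsf T}\Lambda_0.$$
Write $\bar\theta=(1-g)v$, where $v$ is a unit row vector and $g\in[\gamma,1]$. Put $Q=I_N-v^*v$.

By (3.1) and convexity, $\|\bar\theta+b^*\Lambda_1\|\le1$ whenever $\|b\|\le r$. Taking the component along $v$ gives the first bound below. Averaging the squared inequalities for $b$ and $-b$ gives the second:
$$\|\Lambda_1v^*\|\le g/r,\qquad\|\Lambda_1\|\le\sqrt{2g}/r. \tag{B.6}$$

*Lemma B.2:* Suppose $w=1$ on the tail, and let $\ell=\min\{N-1,qd\}$. Then
$$\|\hat Z\|_1\le r^{-1}\sqrt{1+2\ell/\gamma}\;\|B\hat Z\|_F.$$

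*Proof:* The matrix $\Lambda_1Q$ has rank at most $\ell$, so (B.6) gives $\|\Lambda_1\|_F^2\le(g^2+2\ell g)/r^2$. By (B.5),
$$\operatorname{Re}\langle\Lambda_1,B\hat Z\rangle=\sum_{j\notin S_0}\operatorname{Re}\langle\theta_j-\bar\theta,\hat Z_j\rangle\ge g\|\hat Z\|_1.$$
Apply the Cauchy–Schwarz inequality and $g\ge\gamma$. ∎

*Lemma B.3:* Let $n$ be an integer with $1\le n\le\min\{N-1,d\}$ and $n\gamma\le r^2/16$. For a unit row vector $v_0$, let
$$H=(t\mathbf 1_sv_0;0),\qquad t=\frac{r\varepsilon}{17s}\sqrt{n/\gamma}.$$
Let $E=(0;E_1)$, where $E_1\in\mathbb C^{qd\times N}$ has exactly $n+1$ nonzero singular values, all equal to $\varepsilon/\sqrt{n+1}$. If $w\in[0,1]^M$ equals one on the head, then every minimizer of $(\mathrm P_w)$ vanishes on the head.

*Proof:* Suppose $\hat X\ne0$. By (B.5), $\|\Lambda\|_F\ge1$, so $\lambda\ge1/\varepsilon$. For each head index $i$,
$$\hat X_i+\lambda^{-1}\theta_i=tv_0-\frac{1-\gamma}s\sum_j\hat Z_j.$$
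By (B.5), $\hat X_i$ is the block soft threshold of the right side at level $\lambda^{-1}$. That side does not depend on $i$. Hence all head rows are equal and nonzero, and $g=\gamma$.

Put $\beta=\sqrt{2\gamma}/r\le1/\sqrt{8n}$. By (B.5) and (B.6), each tail index satisfies
$$w_j\ge\|\theta_j\|\ge1-\gamma-\beta\ge\tfrac12,\qquad\|\theta_jQ\|\le\beta.$$
It follows that $\|\hat Z_jQ\|\le\beta\|\hat Z_j\|/w_j\le4\beta w_j\|\hat Z_j\|$. Since $H$ is feasible,
$$\sum_j\|\hat Z_jQ\|\le4\beta\|H\|_{1,w}=4\beta st.$$

Let $\|\cdot\|_{(n)}$ be the sum of the $n$ largest singular values, which is a norm. From $E_1=B\hat Z+\lambda^{-1}\Lambda_1$ we get
$$\|E_1Q\|_{(n)}\le4\beta st+n\beta\varepsilon. \tag{B.7}$$
The projection $Q$ has corank one. By interlacing, the left side of (B.7) equals $n\varepsilon/\sqrt{n+1}\ge\varepsilon\sqrt{n/2}$. Also $n\beta\varepsilon\le\varepsilon\sqrt{n/8}$. Thus $4\beta st\ge\varepsilon\sqrt{n/8}$, that is, $st\ge r\varepsilon\sqrt{n/\gamma}/16$. This contradicts the choice of $t$. ∎

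*Upper bound in (4.1).* Let $D=\hat H-H$, so that $\kappa\le2\varepsilon$. If $H$ is supported in a set $S\ne S_0$ of size $s$, then (B.2) and (B.4) give $\|D\|_F\le26s^2\varepsilon$.

If $H$ is supported in $S_0$, the tail of $D$ is $\hat Z$. By (B.3) and Lemma B.2,
$$\|\hat Z\|_1\le2\varepsilon\min\Big\{\frac{\sqrt s}\gamma,\ \frac{\sqrt{1+2\ell/\gamma}}r\Big\}.$$
Since $\ell\le q\min\{N-1,d\}$, the upper bound follows from (B.2).

*Lower bound in (4.1).* Taking one head row of norm $\varepsilon$ and $E=-AH$ shows that $C_N\ge1$. This suffices if $N=1$ or $\gamma>r^2/16$, because then $\Psi_N\le1+16/r^2$. Otherwise, apply Lemma B.3 with
$$n=\min\Big\{N-1,\ d,\ \Big\lfloor\frac{r^2}{16\gamma}\Big\rfloor\Big\}\ge\frac{r^2}{32}\min\{N-1,d,1/\gamma\}.$$
The error is at least
$$\|H\|_F=\frac{r\varepsilon}{17\sqrt s}\sqrt{n/\gamma}\ge c_s\Psi_N\varepsilon. \tag{B.8}$$
This completes the proof. ∎

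### C. Proofs of Theorem 4.2 and Corollary 4.3

*Theorem 4.2, part (1).* Let $h$ be the channel, and let $\hat h$ and $\tilde h$ be the outputs of the two stages. Since $\hat h_{\hat S}$ is a best $s$-term approximation of $\hat h$,
$$\|h_{\hat S^c}\|\le\|h-\hat h_{\hat S}\|\le2\|h-\hat h\|.$$
Therefore $\Delta:=\|h_{\hat S^c}\|_1\le2\sqrt s\,C_1\varepsilon$.

Let $D=\tilde h-h$ have tail $z$. From $\|\tilde h\|_{1,w}\le\|h\|_{1,w}$, with $w\le1$ on $\hat S$ and $w=1$ elsewhere, we obtain $F_{\hat S}(D)\ge-2\Delta$.

If $\hat S\ne S_0$, then (B.4) gives $\|z\|_1\le12s^2\varepsilon+4s\Delta$. If $\hat S=S_0$, the weights equal one on the tail, and the tail $\tilde z$ of $\tilde h$ satisfies $\|B\tilde z\|\le2\varepsilon+\Delta$. Lemma B.2 with $\ell=0$ then gives $\|z\|_1\le(2\varepsilon+\Delta)/r+\Delta$. In both cases, (B.2) and Theorem 4.1 prove the claim.

*Theorem 4.2, part (2).* Use the instance in (B.8). For $\gamma$ below a constant depending only on $s$, we have $\|H\|_F>6\varepsilon$. By Lemma B.3, the first-stage solution $\hat H$ vanishes on the head.

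If $\hat H$ had at most $s$ nonzero rows, Theorem 4.1(1) would give $\|H\|_F\le\|\hat H-H\|_F\le6\varepsilon$. So it has more than $s$, and $\hat S\cap S_0=\emptyset$. The second-stage weights thus equal one on the head. Lemma B.3 applies again, and (B.8) bounds the error from below. ∎

*Corollary 4.3.* Let $\gamma\le r^2/16$ and $\|E\|_F\le\varepsilon$, and let $E_1$ consist of the last $qd$ rows of $E$. Suppose a minimizer has nonzero first row. Since $s=1$, this gives $g=\gamma$ directly, with no assumption on the first row of $E$. The derivation of (B.7) with $n=1$, together with interlacing, then bounds the second singular value of $E_1$:
$$\sigma_2(E_1)\le\frac{\sqrt{2\gamma}}r\,(4\|H\|_F+\varepsilon).$$
The conditional law of $E_1$ does not depend on $\gamma$, and $\sigma_2(E_1)>0$ almost surely. The probability of this inequality therefore tends to zero. ∎

### D. Proof of Theorem 4.4

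Write $\Gamma=\Gamma_1(S,w)$, $F=F_{S,w}$ and $W^2=\sum_{j\in S}w_j^2$. Vectors supported in $S$ belong to the cone, so $\Gamma L\ge1$. If $W=0$, every column of a matrix in the cone belongs to the single-antenna cone. Then $\Gamma_N(S,w)=\Gamma$ and (4.2) holds. Assume from now on that $W>0$.

*Step 1: a single-antenna inequality.* For $h\in\mathbb C^M$, put $x=\|h\|$ and $y=\Gamma\|Ah\|$. We claim that
$$\frac{F(h)}W\le x\,\mathbf 1\{x\le y\}-\frac{(x-y)_+}{\Gamma L}. \tag{D.1}$$
For $x\le y$, this follows from the Cauchy–Schwarz inequality.

For $x>y$, the vector $h$ is outside the cone, so $f=-F(h)>0$. Form $h'$ by increasing the modulus of $h_j$ by $fw_j/W^2$ for each $j\in S$, keeping its phase (any phase if $h_j=0$). Then $F(h')=0$ and $\|h'-h\|=f/W$. Hence
$$x\le\|h'\|\le\Gamma\|Ah'\|\le y+\Gamma Lf/W,$$
which proves (D.1).

*Step 2: averaging.* Let $D\in\mathbb C^{M\times N}$ satisfy $\|D\|_F=1$ and $F(D)\ge0$, and put $\rho=\Gamma\|AD\|_F$. Apply (D.1) to $h=Dg$, where $g\sim\mathcal{CN}(0,I_N)$. Since $\mathbb E|D_jg|=\frac{\sqrt\pi}2\|D_j\|$, we have $\mathbb EF(Dg)\ge0$.

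The variable $x^2$ is distributed as $\sum_i\sigma_i^2|g_i|^2$, where the singular values of $D$ satisfy $\sum_i\sigma_i^2=1$. Concavity of the square root gives $\mathbb Ex\ge\sqrt\pi/2$. Also $\mathbb Ey\le\rho$. Therefore
$$\frac{\sqrt\pi}2-\rho\le\Gamma L\;\mathbb E\big[x\,\mathbf 1\{x\le y\}\big]. \tag{D.2}$$
The last expectation is at most $\rho$. This shows that $\rho>0$ and gives the quadratic bound mentioned in Section IV-C.

*Step 3: a small-ball estimate.* For $\tau>0$,
$$\mathbb Ee^{-\tau x^2}=\det(I+\tau D^*D)^{-1}\le1/\tau.$$
Under the probability measure with density proportional to $e^{-\tau x^2}$ relative to the law of $g$, the vector $g$ is complex Gaussian with covariance $\Sigma=(I+\tau D^*D)^{-1}\preceq I$. Write $y^2=g^*Rg$, where $R\succeq0$ and $\operatorname{tr}R=\rho^2$. The mean of $y^4$ under this measure is
$$(\operatorname{tr}R\Sigma)^2+\operatorname{tr}\big((R\Sigma)^2\big)\le2\rho^4.$$
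Using $\mathbf 1\{x\le t\}\le e^{1-x^2/t^2}$, we conclude that for all $t>0$,
$$\Pr(x\le t)\le et^2,\qquad\mathbb E\big[y^4\mathbf 1\{x\le t\}\big]\le2e\rho^4t^2.$$
On the event $\rho<x\le y$ we have $x\le y^4x^{-3}=y^4\int_x^\infty3t^{-4}dt$. Hence
$$\mathbb E\big[x\,\mathbf 1\{x\le y\}\big]\le\rho\Pr(x\le\rho)+\int_\rho^\infty3t^{-4}\,\mathbb E\big[y^4\mathbf 1\{x\le t\}\big]\,dt\le7e\rho^3.$$

Now (D.2) gives $\sqrt\pi/2-\rho\le20\,\Gamma L\rho^3$. If $\rho\le\frac14(\Gamma L)^{-1/3}$, the left side exceeds $0.6$ and the right side is at most $20/64$, which is impossible. Thus $1/\|AD\|_F=\Gamma/\rho\le4L^{1/3}\Gamma^{4/3}$. This proves (4.2), and the bound on $C_N(S,w)$ follows from (2.2). ∎

### E. Proof of Theorem 4.5

All implied constants in this proof are absolute, and $\eta$ is sufficiently small.

*Step 1: two distributions on $\mathbb C^2$.* Let $\zeta$ be uniform on the unit circle, and let $\xi$ be uniform on the unit sphere of $\mathbb C^2$. Define
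$$(x,y)=\begin{cases}(1,0)&\text{with probability }2/3,\\(1,2\zeta)&\text{with probability }1/6,\\\tfrac32\xi&\text{with probability }1/6.\end{cases}$$
This law is invariant under $y\mapsto-y$, and $1\le|x|^2+|y|^2\le5$. We compare it with the law of $(1,\zeta)$.

For $u\in\mathbb C$, put $J(u)=\mathbb E|1+u\zeta|\ge1$. The binomial series for $(1+u\zeta)^{1/2}$ and Parseval's identity give
$$J(u)=1+\frac{|u|^2}4+\frac{|u|^4}{64}+O(|u|^6).$$
Since $|\xi_1|^2$ is uniform on $[0,1]$, unitary invariance gives
$$U(u):=\mathbb E|x+uy|=\frac23+\frac16J(2u)+\frac16\sqrt{1+|u|^2}=1+\frac{|u|^2}4+\frac{|u|^4}{48}+O(|u|^6).$$
Hence there is an absolute $u_0\in(0,1/2]$ such that
$$U(u)\ge J(u)\ge1\qquad(|u|\le u_0). \tag{E.1}$$

For $\tau>0$, let $n_\tau=\sqrt{|x|^2+\tau^2|y|^2}$. Direct integration gives
$$V(\tau):=\mathbb En_\tau=\frac23+\frac16\sqrt{1+4\tau^2}+\frac16\Big(1+\frac{\tau^2}{1+\tau}\Big)=1+\frac{\tau^2}2-\frac{\tau^3}6+O(\tau^4). \tag{E.2}$$
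The corresponding quantity for $(1,\zeta)$ is $\sqrt{1+\tau^2}$, which has no cubic term. So the comparison (E.1) is reversed for two antennas.

Fix $\tau=\eta+\eta^2/2$ and $\gamma=\eta^3/12$. Differentiating the closed form in (E.2) gives
$$\begin{aligned}\mathbb E\frac{\tau|y|^2}{n_\tau}&=V'(\tau)=\eta+O(\eta^3),\\ \mathbb E\frac{|x|^2}{n_\tau}&=V(\tau)-\tau V'(\tau)=1-\frac{\eta^2}2-\frac{\eta^3}6+O(\eta^4).\end{aligned} \tag{E.3}$$

*Step 2: the pilot.* Let $\zeta_1,\dots,\zeta_s$ be the $s$-th roots of unity. Choose $40s$ points $(x_j,y_j)$ in the support of the above law, arranged in pairs $(x,\pm y)$, whose empirical distribution converges weakly to that law as $s\to\infty$. Independent samples together with their reflections have this property almost surely.

Take $s$ so large that the empirical means of
$$|x|^2,\quad|y|^2,\quad n_\eta,\quad|x|^2/n_\tau,\quad\tau|y|^2/n_\tau,\quad|x+uy|,\quad|1+u\zeta|$$
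are within $\eta^4$ of their expectations. For the last two, we require this uniformly in $|u|\le1$, which is possible by equicontinuity.

Define $h_1,h_2\in\mathbb C^{41s}$, with $s$ head entries and $40s$ tail entries, by
$$h_1=\Big(\mathbf 1_s;\ \frac{1+\gamma}{40}(x_j)_j\Big),\qquad h_2=\Big((\zeta_i)_i;\ \frac{1+\gamma}{40}(y_j)_j\Big).$$
They are orthogonal, and $s\le\|h_k\|^2\le2s$ for $k=1,2$. Define a square matrix $A_0$ by
$$A_0h_1=0,\qquad A_0h_2=\eta^3h_2,\qquad A_0v=v\quad\text{for }v\perp h_1,h_2. \tag{E.4}$$

Let $G$ have $M-41s$ columns, $O(s\log(M/s))$ rows, and $\delta_{2s}(G)\le1/2$ [15, Theorem 9.2]. By [15, Theorem 6.13], there are absolute constants $\vartheta\in(0,1)$ and $c_0$ such that
$$\|z_I\|\le\vartheta\|z_{I^c}\|_1/\sqrt s+c_0\|Gz\|$$
for all $z$ and all $|I|\le s$. It follows that
$$F_I(z)\le-\frac{1-\vartheta}{1+\vartheta}\|z\|_1+2c_0\sqrt s\,\|Gz\|,\qquad\|z\|\le\frac{2\|z\|_1}{\sqrt s}+c_0\|Gz\|. \tag{E.5}$$
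The pilot is the block diagonal matrix $A=\operatorname{diag}(A_0,G)$.

*Step 3: part (1).* Let $h=ah_1+bh_2$ with $|a|^2+|b|^2=1$. We have $\mathbb E|x|^2\ge5/6$ and $\mathbb E|y|^2\ge2/3$, and the cross terms cancel in pairs. So $\sum_j|ax_j+by_j|^2\ge20s$. Each term is at most $5$, and deleting any $2s$ terms leaves at least $10s$.

The energy of $h$ outside any $2s$ coordinates is therefore at least $10s/1600\ge\|h\|^2/320$. Consequently, the projection of a $2s$-sparse unit vector $f$ onto $\operatorname{span}(h_1,h_2)$ has squared norm at most $319/320$. By (E.4), $1/320\le\|A_0f\|^2\le1$. Together with $\delta_{2s}(G)\le1/2$, this proves part (1).

*Step 4: part (2).* Let $(h;z)$ belong to the single-antenna cone of a set of size $s$. Let $I'$ and $I$ be the parts of that set in the two blocks, so that $F_{I'}(h)+F_I(z)\ge0$. Put $\kappa=\|A(h;z)\|$. By (E.5),
$$F_{I'}(h)\ge-2c_0\sqrt s\,\kappa. \tag{E.6}$$
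Write $h=ah_1+bh_2+v$ with $v\perp h_1,h_2$. By (E.4), $\|v\|\le\kappa$ and $\sqrt s\,|b|\le\eta^{-3}\kappa$.

We claim that $\sqrt s\,|a|=O(\eta^{-3}\kappa)$. This is clear if $|b|\ge u_0|a|$. Otherwise, let $u=b/a$. The head entries of $h_1+uh_2$ have modulus at least $1/2$, and its tail entries have modulus at most $1/8$. So the head maximizes $F_{I'}(h_1+uh_2)$ among sets of size at most $s$. By (E.1),
$$F_{I'}(h_1+uh_2)\le s\big(J(u)-(1+\gamma)U(u)+O(\eta^4)\big)\le-\frac{s\gamma}2.$$
Since $\|v\|_1\le\sqrt{41s}\,\kappa$, we obtain $F_{I'}(h)\le-|a|s\gamma/2+\sqrt{41s}\,\kappa$. Comparison with (E.6) proves the claim.

Thus $\|h\|=O(\eta^{-3}\kappa)$. Finally, $F_I(z)\ge-\sqrt s\,\|h\|$, so (E.5) gives $\|z\|=O(\|h\|+\kappa)$. This proves part (2).

*Step 5: part (3).* It suffices to treat $N=2$. We use an instance whose channel and noise vanish in the block belonging to $G$. Every minimizer of $(\mathrm P)$ also vanishes there, because deleting those rows preserves feasibility. We may therefore work with $A_0$.

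Let $S_0$ be the head, and set
$$D=[h_1,\ \eta h_2],\qquad H=-D_{S_0},\qquad E=A_0D,\qquad\varepsilon=\|E\|_F=\eta^4\|h_2\|.$$
Then $Y=A_0D_{S_0^c}$, so $D_{S_0^c}$ is feasible. By (E.2), every minimizer $\hat H$ satisfies
$$\frac{\|\hat H\|_1-\|H\|_1}s\le(1+\gamma)V(\eta)-\sqrt{1+\eta^2}+O(\eta^4)=-\frac{\eta^3}{12}+O(\eta^4). \tag{E.7}$$

Write $\hat H-H=h_1a+h_2b+R$, where now $a,b\in\mathbb C^2$ are row vectors and the columns of $R$ are orthogonal to $h_1$ and $h_2$. From $\|A_0(\hat H-H)\|_F\le2\varepsilon$ we obtain
$$\|b\|\le2\eta,\qquad\|R\|_1\le2\varepsilon\sqrt{41s}=O(s\eta^4).$$

We bound each row norm of $\hat H-R$ from below by its real inner product with a unit vector. For head row $i$, use $-(1,\eta\zeta_i)/\sqrt{1+\eta^2}$. Since $\sum_i\zeta_i=0$, the head rows contribute at least
$$\|H\|_1-s\,\frac{\operatorname{Re}a_1+\eta\operatorname{Re}b_2}{\sqrt{1+\eta^2}}.$$
For tail row $j$, use the unit vector in the direction of $(x_j,\tau y_j)$. The mixed terms cancel in pairs, so the tail rows contribute at least
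$$\frac{1+\gamma}{40}\sum_j\frac{|x_j|^2\operatorname{Re}a_1+\tau|y_j|^2\operatorname{Re}b_2}{\sqrt{|x_j|^2+\tau^2|y_j|^2}}.$$
Add these bounds and divide by $s$. By (E.3), the coefficient of $\operatorname{Re}a_1$ is $-\eta^3/12+O(\eta^4)$, and that of $\operatorname{Re}b_2$ is $O(\eta^3)$. Using the bounds on $b$ and $R$, we get
$$\frac{\|\hat H\|_1-\|H\|_1}s\ge-\Big(\frac{\eta^3}{12}+O(\eta^4)\Big)|a_1|-O(\eta^4).$$
Comparison with (E.7) forces $|a_1|\ge1/2$ for small $\eta$. Therefore
$$C_2\ge\frac{\|\hat H-H\|_F}\varepsilon\ge\frac{\|h_1\|}{2\eta^4\|h_2\|}\ge\frac{\eta^{-4}}3.$$
This completes the proof. ∎
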